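\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\sgn}{sgn}

\title{Robust and Efficient Count Regression with an Unknown Dispersion Law Using Thinned $L_2$ Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the slopes of a log-linear count regression whose conditional laws are binomial thinnings of one another and are otherwise unknown. The model contains Poisson regression with an arbitrary independent multiplicative random effect, and it allows underdispersion. Our estimator minimizes a Cram\'er--von Mises type distance between thinned counts. For iid data in fixed dimension, with nondegenerate predictors, it is $\sqrt n$-asymptotically normal without any moment condition. Replacing a small fraction $\varepsilon$ of the data adds only $O(\varepsilon)$ to its error bound. It attains the semiparametric efficiency bound if the predictors are bounded, the Fisher information is finite slightly beyond their range, and a mild condition on the count law or on the design holds. For standard bounded designs this covers every nonzero mixed Poisson law with finite mean. Among laws with finite information, the Poisson, binomial and negative binomial are the only ones at which not knowing the law costs nothing for every design.
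\end{abstract}

\section{Introduction}
Count data seldom have the dispersion that Poisson regression prescribes. The usual remedy is to choose a wider family, such as the negative binomial or the generalized Poisson (GP). If the choice is wrong, maximum likelihood (ML) loses efficiency. Robust estimators can fare worse: their estimating equations are centered under the assumed family, so a wrong family generally makes them inconsistent. Quasi-likelihood needs no family, but a single outlier can ruin it.

\citet{Kim} sought a robust and efficient method by carrying minimum distance (MD) estimation over to Poisson and GP regression. His distance function is
\begin{equation}\label{eq:kim}
\sum_j\sum_k\Big[\sum_i d_{ij}\{\mathrm I(Y_i=k)-f_i(k;\beta)\}\Big]^2,
\end{equation}
where $f_i$ is the modeled probability mass function (pmf). One attraction of the method is lost in this passage. In linear regression the residuals are identically distributed, so weights that sum to zero remove the error law from the distance \citep[Chapter 5]{Koul}. The slopes can even be estimated efficiently without knowing that law \citep{Stone,Bickel}. Counts with different means cannot be shifted or rescaled to a common law, and (\ref{eq:kim}) therefore needs $f_i$.

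This article shows that robustness and efficiency can both be had without specifying the count law. We suppose that lowering the linear predictor acts on the count as binomial thinning, as it does in every Poisson regression with an independent multiplicative random effect. Counts thinned to a common level then serve as residuals. For iid data and a fixed number of predictors not confined to a hyperplane, we prove the following about one estimator.
\begin{enumerate}
\item It is $\sqrt n$-asymptotically normal for every nonzero count law, even one with infinite mean (Theorem \ref{thm:normal}).
\item Suppose that a small fraction $\varepsilon$ of the observations, predictors included, is replaced arbitrarily. The error is then $O_p(\varepsilon+r_n/\sqrt n)$, where $r_n\to\infty$ as slowly as desired (Theorem \ref{thm:robust}).
\item It attains the semiparametric efficiency bound (Theorem \ref{thm:efficient}). This is the main result. It requires bounded predictors, finite Fisher information slightly beyond their range, and one of the three conditions in \textbf{(a.5)}. These cover every eventually nonincreasing pmf under any such design. They also cover every mixed Poisson law with finite mean if the predictors take finitely many values, or have a density bounded above and below on a convex body.
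\item Under finite information, it is as accurate as the correctly specified ML estimator at Poisson, binomial and negative binomial laws. At any other law there is a two-sample design for which no regular estimator achieves this (Theorem \ref{thm:katz}). Thus the adaptivity of linear regression does not extend to counts.
\end{enumerate}

Section \ref{sec:md} reviews earlier work, defines the estimator, and proves its asymptotic normality and robustness. Section \ref{sec:eff} shows that comparisons of thinned counts exhaust the information about the slopes, and then compares the estimator with ML and quasi-likelihood. Constants $c,C>0$ may depend on the true distribution and may change from line to line.

\section{MD estimation with thinned counts}\label{sec:md}
\subsection{Background of the distance function}
When only the mean is modeled, the standard estimators are those of \citet{GMT}. An unknown mixing distribution has been fitted by nonparametric ML \citep{Aitkin} and by series expansion \citep{GRS}. \Citet{vdV96} proved efficiency of ML in several other mixture models, where conditioning on a sufficient statistic yields the efficient score. Conditioning does not yield it here, because counts with different means carry information about each other's laws. Robust procedures include those of \citet{CR}, \citet{ACH}, \citet{BC} and \citet{VY}, each built on a parametric family. We know of no published estimator that has been shown to attain the efficiency bound when the mixing distribution is unknown, with or without robustness.

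Several of our ingredients are classical. Thinning is the discrete counterpart of rescaling \citep{SvH,PV}, and subsampling counts to a known common depth before a rank test is familiar in genomics \citep{LT}. \citet{HP} degrade pairs of observations to a common law by artificial censoring, and \citet{Tsiatis} compares residuals within risk sets. Our initial estimator is modeled on the weighted Wilcoxon estimator of \citet{Sievers}. Reaching efficiency through many moment conditions follows \citet{Newey}, and the regularized weighting is that of \citet{CF}. The main new step is the proof that thinned comparisons span all estimating functions (Lemmas \ref{lem:flow} and \ref{lem:dense}).

\subsection{The regression setup}
Let $b(k;y,\pi)$ be the binomial pmf with $y$ trials and success probability $\pi$. For $h\in\ell^1(\N)$ and $s\ge0$, define
\[
(T_sh)(k)=\sum_y h(y)\,b(k;y,e^{-s}),\qquad (Dh)(k)=kh(k)-(k+1)h(k+1).
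\]
Thus $T_s$ keeps each unit of a count with probability $e^{-s}$. These operators form a strongly continuous semigroup of positive contractions on $\ell^1$. Direct calculation and summation by parts give, coordinatewise,
\begin{equation}\label{eq:gen}
\partial_sT_sh=-DT_sh=-T_sDh.
\end{equation}
We also use the elementary facts
\begin{equation}\label{eq:binom}
\sum_y b(k;y,\pi)=1/\pi,\qquad b(k;y,\pi)\le 2^k(1-\pi/2)^y.
\end{equation}

A \emph{baseline} is a family of pmfs $q_t=\int\kappa_t(\cdot\,;u)\,dG(u)$, indexed by levels $t\in\cJ$. Here $G$ is any distribution other than the point mass at $0$, and one of the following holds.
\begin{itemize}
\item[\textbf{(P)}] $G$ is on $[0,\infty)$, $\kappa_t(\cdot\,;u)$ is Poisson with mean $ue^t$, and $\cJ=\R$.
\item[\textbf{(B)}] $G$ is on $\N$, $\kappa_t(k;u)=b(k;u,e^{t-t^*})$, and $\cJ=(-\infty,t^*]$.
\end{itemize}
In both cases $q_{t-s}=T_sq_t$. Case \textbf{(P)} contains the Poisson, negative binomial, Poisson-lognormal and Poisson-inverse Gaussian regressions, with or without a constant rate of zero inflation. Case \textbf{(B)} allows any count law at level $t^*$, including GP and underdispersed laws. The estimator uses no knowledge of $G$, of $t^*$, or of which case holds. We assume the following throughout.
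\begin{itemize}
\item[\textbf{(a.1)}] The pairs $Z_i=(x_i,Y_i)$ are iid copies of $Z=(x,Y)\in\R^p\times\N$ with law $P$, and $p$ is fixed. With $\eta=x'\beta_0$, we have $\eta\in\cJ$ and $P(Y=k\mid x)=q_\eta(k)$ almost surely.
\item[\textbf{(a.2)}] The law of $x$ is not concentrated on an affine hyperplane.
\end{itemize}
The intercept is absorbed in the baseline. When the mean exists, $\E(Y\mid x)$ is proportional to $e^{x'\beta_0}$, so the slopes have their usual meaning. Put $\tau=\operatorname{ess\,sup}\eta\le\infty$.

\subsection{A convex initial estimator}
For $y,\bar y\in\N$ and $s\in\R$, let $\psi(y,\bar y,s)=\E\sgn(\bar B-B)$. Here $B\sim\mathrm{Bin}(y,e^{-s}\wedge1)$ and $\bar B\sim\mathrm{Bin}(\bar y,e^{s}\wedge1)$ are independent. This function is continuous and nondecreasing in $s$. Let $\wt\beta$ minimize the convex function
\[
\frac1{n^2}\sum_{i,l:\,x_i\ne x_l}\frac1{\|x_i-x_l\|}\int_0^{(x_i-x_l)'\beta}\psi(Y_i,Y_l,s)\,ds .
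\]
Here and below we take the minimizer of least norm, or $0$ if there is none. An \emph{$\varepsilon$-corruption} replaces at most $\varepsilon n$ pairs by arbitrary points of $\R^p\times\N$, possibly after inspecting the sample.

\begin{lem}\label{lem:pilot}
Let $\xi\ge1$ and $\varepsilon+\sqrt{\xi/n}\le c$. With probability at least $1-e^{-\xi}$, every $\varepsilon$-corruption gives $\|\wt\beta-\beta_0\|\le C(\varepsilon+\sqrt{\xi/n})$.
\end{lem}
\begin{proof}
The gradient of the criterion is
\[
U_n(\beta)=n^{-2}\sum_{i,l}e_{il}\,\psi\{Y_i,Y_l,(x_i-x_l)'\beta\},
\]
where $e_{il}$ is the direction of $x_i-x_l$, or $0$ if $x_i=x_l$. Let $U(\beta)$ be the mean of the term $(i,l)=(1,2)$.

Take $\beta=\beta_0+v$ with $\|v\|\le1$, and put $\delta=(x_1-x_2)'v$. Given $x_1$ and $x_2$, the thinned counts $B$ and $\bar B$ have laws $q_{t-\delta}$ and $q_t$ for some $t$. Suppose that $\delta\ge0$, and realize $B$ by thinning an independent copy $B'$ of $\bar B$. Then
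\[
\sgn(\bar B-B)\ge\sgn(\bar B-B')+\mathrm I(\bar B=B'>B),
\]
so the conditional mean of $\psi$ is at least $(1-e^{-\delta})\sum_{k\ge1}q_t(k)^2$. The case $\delta<0$ is symmetric. Every pair $(x_1,x_2)$ therefore contributes nonnegatively to $v'U(\beta_0+v)$.

Choose a ball such that the law of $x$ restricted to it still satisfies \textbf{(a.2)}. For $x_1,x_2$ in this ball, $\delta$ is bounded and both levels stay in a compact subset of $\cJ$. On that subset $\sum_{k\ge1}q_t(k)^2\ge c$. Hence
\begin{equation}\label{eq:drift}
v'U(\beta_0+v)\ge c\|v\|^2,\qquad \|v\|\le1 .
\end{equation}

Next write $\psi=-1+\int_{-1}^1\mathrm I(\psi>u)\,du$. For fixed $u$, the event $\{\psi>u\}$ says that $(x_1-x_2)'\beta$ exceeds a threshold depending only on $(Y_1,Y_2)$. As $\beta$ varies, these events form a VC class of dimension at most $p+1$. Represent the U-statistic as an average of means over disjoint pairs and apply the VC maximal inequality. This gives $\E\sup_\beta\|U_n-U\|\le C/\sqrt n$. By the bounded differences inequality, the supremum is at most $C\sqrt{\xi/n}$ with probability at least $1-e^{-\xi}$.

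A corruption changes $U_n$ by at most $4\varepsilon$. By (\ref{eq:drift}), the corrupted criterion thus has a positive outward derivative on a sphere of radius $C(\varepsilon+\sqrt{\xi/n})$ about $\beta_0$. By convexity, minimizers exist and lie inside that sphere.
\end{proof}

\subsection{The MD estimator and its asymptotic distribution}
For $t<x_i'\beta$, replace the indicator in (\ref{eq:kim}) by the \emph{thinned residual}
\[
R_i(k,t;\beta)=b(k;Y_i,e^{t-x_i'\beta}).
\]
At $\beta_0$ its conditional mean is $q_t(k)$, whatever $x_i$ is. Put $R_i=0$ for $t\ge x_i'\beta$.

Let $\omega(s)=s_+^3/(1+s_+^3)$ and $\omega_i=\omega(x_i'\beta-t)$. For multi-indices $j\in\N^p$, let $a_j(x)=e^{-\|x\|^2}x^j/\sqrt{j!}$. Define
\[
d_{ij}=\frac{\omega_i}{n}\sum_l\omega_l\{a_j(x_i)a_0(x_l)-a_0(x_i)a_j(x_l)\},\qquad
W_n(\beta)(j,k,t)=\frac1n\sum_i d_{ij}R_i(k,t;\beta).
\]
Since $\sum_id_{ij}=0$, no modeled pmf has to be subtracted. We regard $W_n(\beta)$ as an element of the Hilbert space $\cH$ with norm
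\[
\|w\|^2=\sum_j\sum_k(1+k)^{-4}\int w(j,k,t)^2e^{-|t|}\,dt .
\]
The analogue of (\ref{eq:kim}) is $\|W_n(\beta)\|^2$. Note that $W_n(\beta)=n^{-2}\sum_{i,l}K_\beta(Z_i,Z_l)$, with the symmetric kernel
\[
K_\beta(Z_i,Z_l)=\tfrac12\,\omega_i\omega_l\{a_j(x_i)a_0(x_l)-a_0(x_i)a_j(x_l)\}(R_i-R_l).
\]

We linearize this distance at $\wt\beta$ and standardize it. Put
\[
\wh\Gamma=-\partial_\beta W_n(\wt\beta),\qquad
\wh g_i=\frac2n\sum_lK_{\wt\beta}(Z_i,Z_l),\qquad
\wh\Sigma=\frac1n\sum_i\wh g_i\otimes\wh g_i .
\]
Fix any positive sequences with $\alpha_n\to0$, $n\alpha_n^6\to\infty$ and $r_n\to\infty$. The \emph{MD estimator} $\wh\beta$ minimizes
\begin{equation}\label{eq:L}
\mathcal L(\beta)=\big\|(\wh\Sigma+\alpha_n)^{-1/2}\{W_n(\wt\beta)-\wh\Gamma(\beta-\wt\beta)\}\big\|^2
\quad\text{over }\ \|\beta-\wt\beta\|\le r_n/\sqrt n .
\end{equation}
Both minimizations are convex. The sums over $j$ are exponential series, and $\wh\Sigma$ has rank at most $n$. Computing $\mathcal L$ therefore requires only finite sums, one-dimensional integrals and matrix algebra.

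For the analysis, define $m_j(t)=\E\{\omega(\eta-t)a_j(x)\}$ and
\begin{align*}
c_{j,t}(x)&=\omega(\eta-t)\{a_j(x)m_0(t)-a_0(x)m_j(t)\},\\
g(Z)(j,k,t)&=c_{j,t}(x)\{b(k;Y,e^{t-\eta})-q_t(k)\},\\
(\Gamma v)(j,k,t)&=\E\{c_{j,t}(x)\,x'v\}\,Dq_t(k),\qquad v\in\R^p .
\end{align*}
These quantities are zero for $t\ge\tau$, and $\E c_{j,t}(x)=0$. Let $\Sigma=\E(g\otimes g)$.

\begin{lem}\label{lem:kernel}
\begin{enumerate}
\item[(i)] The kernel $K_\beta$ and its first two $\beta$-derivatives are bounded in $\cH$, uniformly in $\beta$ and in both arguments.
\item[(ii)] We have $\E g=0$, $2\E\{K_{\beta_0}(Z_1,Z_2)\mid Z_1\}=g(Z_1)$ and $\E\,\partial_\beta K_{\beta_0}(Z_1,Z_2)=-\Gamma$.
\item[(iii)] Let $t<\tau$ and $\E\{e^{-\|x\|^2/2}|\phi(x)|\}<\infty$. If $\E(c_{j,t}\phi)=0$ for all $j$, then $\phi$ is almost surely constant on $\{\eta>t\}$.
\item[(iv)] The map $\Gamma$ is injective.
\end{enumerate}
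\end{lem}
\begin{proof}
(i) The function $\omega$ and its first two derivatives are bounded, continuous and zero on $(-\infty,0]$. By (\ref{eq:gen}), the $s$-derivatives of $\omega(s)b(k;y,e^{-s})$ of order at most two are bounded by
\[
C(1+k)^2\sum_{m=k}^{k+2}b(m;y,e^{-s}).
\]
The squares of these bounds, weighted by $(1+k)^{-4}$, have a sum bounded uniformly in $y$ and $s$. Differentiation in $\beta$ also brings powers of the predictors. They are absorbed because $\sum_ja_j(x)^2=e^{-\|x\|^2}$.

(ii) On $\{x_i'\beta_0>t\}$, the conditional means of $R_i$ and $\partial_\beta R_i$ at $\beta_0$ are $q_t(k)$ and $-x_iDq_t(k)$. Derivatives of $\omega_1\omega_2$ multiply $R_1-R_2$, whose conditional mean vanishes wherever those derivatives are nonzero. The three identities follow.

(iii) Let $\bar\phi=\E\{\omega(\eta-t)a_0\phi\}/m_0(t)$. The hypothesis says that all moments of the signed measure $\omega(\eta-t)e^{-\|x\|^2}(\phi-\bar\phi)\,dP_x$ vanish. Its Laplace transform is entire, so the measure is zero.

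(iv) If $Dq_t=0$, then $kq_t(k)=0$ for all $k$, which is excluded. So $\Gamma v=0$ and (iii) make $x'v$ constant on $\{\eta>t\}$ for almost every $t<\tau$. Letting $t\to-\infty$ and using \textbf{(a.2)} gives $v=0$.
\end{proof}

For $\alpha>0$, let $V_\alpha=\{\Gamma^*(\Sigma+\alpha)^{-1}\Gamma\}^{-1}$ and $A_\alpha=V_\alpha\Gamma^*(\Sigma+\alpha)^{-1}$. Let $\wh V$ and $\wh A$ be the same expressions in $\wh\Gamma$, $\wh\Sigma$ and $\alpha_n$.

\begin{lem}\label{lem:limit}
As $\alpha\downarrow0$, $A_\alpha g$ converges in $L_2(P)$ to some $\varphi$, and $V_\alpha\to V:=\E\varphi\varphi'$. For $v\in\R^p$, the function $v'\varphi$ is the element of least norm in the closure of
\[
\mathcal A_v=\{\langle w,g\rangle:\ w\in\cH,\ \Gamma^*w=v\}.
\]
\end{lem}
\begin{proof}
The vector $A_\alpha^*v$ minimizes $\E\langle w,g\rangle^2+\alpha\|w\|^2$ subject to $\Gamma^*w=v$, and the minimum is $v'V_\alpha v$. As $\alpha\downarrow0$, this minimum decreases to $\inf\{\E f^2:f\in\mathcal A_v\}$. Thus $v'A_\alpha g$ is a norm-minimizing family in a convex set. By the parallelogram law it converges to the stated element.
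\end{proof}

\begin{thm}\label{thm:normal}
Under \textbf{(a.1)} and \textbf{(a.2)},
\[
\sqrt n(\wh\beta-\beta_0)=\frac1{\sqrt n}\sum_i\varphi(Z_i)+o_p(1)\ \Rightarrow\ N(0,V),
\]
and $\wh V\to V$ in probability. No claim that $V$ is nonsingular is made here; see Lemma \ref{lem:proj}.
\end{thm}
\begin{proof}
Lemma \ref{lem:pilot} gives $\wt\beta-\beta_0=O_p(n^{-1/2})$. Let $\bar g=n^{-1}\sum_ig(Z_i)$. By Lemma \ref{lem:kernel}, Taylor's formula and the Hoeffding decomposition in $\cH$,
\[
W_n(\wt\beta)+\wh\Gamma(\wt\beta-\beta_0)=W_n(\beta_0)+O_p(n^{-1})=\bar g+O_p(n^{-1}).
\]
The same lemma and second moment bounds give
\[
\|\wh\Gamma-\Gamma\|=O_p(n^{-1/2}),\qquad n^{-1}\sum_i\|\wh g_i-g(Z_i)\|^2=O_p(n^{-1}).
\]
Hence $\|\wh\Sigma-\Sigma\|=O_p(n^{-1/2})$.

Since $\Gamma$ is injective and $\Sigma,\wh\Sigma$ are bounded, $V_{\alpha_n}=O(1)$ and $\wh V=O_p(1)$. The identity $M^{-1}-N^{-1}=M^{-1}(N-M)N^{-1}$ now yields
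\[
\|\wh V-V_{\alpha_n}\|=O_p(\alpha_n^{-2}n^{-1/2}),\qquad
\|\wh A-A_{\alpha_n}\|=O_p(\alpha_n^{-3}n^{-1/2}).
\]
Both are $o_p(1)$, and $\|\wh A\|=O_p(\alpha_n^{-1})$.

The unconstrained minimizer of $\mathcal L$ is $\check\beta=\wt\beta+\wh AW_n(\wt\beta)$. As $\wh A\wh\Gamma$ is the identity,
\[
\sqrt n(\check\beta-\beta_0)=\sqrt n\,\wh A\{\bar g+O_p(n^{-1})\}=\sqrt n\,A_{\alpha_n}\bar g+o_p(1).
\]
Lemma \ref{lem:limit} gives the expansion for $\check\beta$ and the convergence of $\wh V$. Finally $\check\beta-\wt\beta=O_p(n^{-1/2})$, so $\wh\beta=\check\beta$ with probability tending to one.
\end{proof}

\subsection{Robustness to outliers and leverage points}
The constraint in (\ref{eq:L}) is asymptotically inactive at the model. Its purpose is to pass the robustness of $\wt\beta$ on to $\wh\beta$.

\begin{thm}\label{thm:robust}
Assume \textbf{(a.1)} and \textbf{(a.2)}. There are $c,C>0$, depending only on $P$, such that the following holds when $\xi\ge1$ and $\varepsilon+\sqrt{\xi/n}\le c$. With probability at least $1-e^{-\xi}$, every $\varepsilon$-corruption gives
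\[
\|\wh\beta-\beta_0\|\le C\varepsilon+\frac{C\sqrt\xi+r_n}{\sqrt n}.
\]
\end{thm}
\begin{proof}
Combine Lemma \ref{lem:pilot} with the constraint in (\ref{eq:L}).
\end{proof}

\begin{rem}
If $\varphi$ is unbounded, as it is at the Poisson law, no estimator with the expansion of Theorem \ref{thm:normal} satisfies this bound with bounded $r_n$. To see this, choose a unit vector $v$ with $v'\varphi$ unbounded above. Replace each pair, with probability $n^{-1/2}$, by a draw from $P(\,\cdot\mid v'\varphi>M)$. With probability tending to one this is a $2n^{-1/2}$-corruption. By Le Cam's third lemma it shifts the limit law by at least $M$, and $M$ is arbitrary.
\end{rem}

\begin{rem}
With $\alpha_n=\alpha$ fixed, the proof of Theorem \ref{thm:normal} gives the influence function $A_\alpha g$. It is bounded in both $x$ and $Y$, and its covariance tends to $V$ as $\alpha\downarrow0$.
\end{rem}

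\section{Efficiency under an unknown dispersion law}\label{sec:eff}
\subsection{Information in the thinned residuals}
At every interior level $t$, the support of $q_t$ is the same set $\mathcal K$, which is either $\N$ or $\{0,\dots,k^*\}$. For $h$ supported on $\mathcal K$, put $\|h\|_t^2=\sum_{k\in\mathcal K}h(k)^2/q_t(k)$. The Cauchy--Schwarz inequality gives $(T_sh)^2\le q_{t-s}\,T_s(h^2/q_t)$, and therefore
\begin{equation}\label{eq:contract}
\|T_sh\|_{t-s}\le\|h\|_t .
\end{equation}
By (\ref{eq:gen}), the score for the level is $\dot\ell_t=Dq_t/q_t$. Its Fisher information $\iota(t)=\|Dq_t\|_t^2$ is positive and nondecreasing. The score for $\beta$ is $S=x\,\dot\ell_\eta(Y)$. We now add an assumption.
\begin{itemize}
\item[\textbf{(a.3)}] Almost surely $\eta$ is interior to $\cJ$, and $\E\{(1+\|x\|^2)\iota(\eta)\}<\infty$.
\end{itemize}
Let $\cC$ be the closure of $\{\langle w,g\rangle:w\in\cH\}$ in $L_2(P)$. Let $\wt S$ be the projection of $S$ on $\cC$, and put $\cI=\E\wt S\wt S'$.

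\begin{lem}\label{lem:proj}
Under \textbf{(a.1)}--\textbf{(a.3)}, $\cI$ is nonsingular, $\varphi=\cI^{-1}\wt S$ and $V=\cI^{-1}$.
\end{lem}
\begin{proof}
If $\iota(t)<\infty$, then $Dq_t\in\ell^1$. Its sum telescopes to $-\lim_k kq_t(k)$, which must be $0$ because $q_t$ is summable. Together with $T_{\eta-t}Dq_\eta=Dq_t$, this gives $\E(g\,S'v)=\Gamma v$. Injectivity of $\Gamma$ makes $\cI$ nonsingular.

The constraint $\Gamma^*w=v$ now reads $\E(\langle w,g\rangle S)=v$. Since $\Gamma^*$ maps onto $\R^p$, the closure of $\mathcal A_v$ is $\{f\in\cC:\E(fS)=v\}$. Its element of least norm is $v'\cI^{-1}\wt S$.
\end{proof}

Efficiency thus depends on what $\cC$ leaves out. Call a family $(h_t)$ in $\ell^1(\mathcal K)$ a \emph{flow} if $h_{t-s}=T_sh_t$. It is indexed by $t<\tau$, and also by $t=\tau$ if $P(\eta=\tau)>0$. Associate with it the function $f_h(Z)=h_\eta(Y)/q_\eta(Y)$, so that $\E f_h^2=\E\|h_\eta\|_\eta^2$.

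\begin{lem}\label{lem:flow}
Under \textbf{(a.1)}--\textbf{(a.3)}, $\cC^\perp$ consists exactly of the sums $\phi(x)+f_h(Z)$, where $h$ is a flow and both terms are square integrable.
\end{lem}
\begin{proof}
Functions of $x$ are orthogonal to $\cC$ because $\E(g\mid x)=0$. A flow has constant total mass $m$, so
\[
\E(f_hg)(j,k,t)=\{h_t(k)-mq_t(k)\}\,\E c_{j,t}=0.
\]

Conversely, let $f\perp\cC$. After subtracting $\E(f\mid x)$, we may assume that this conditional mean is zero. Put $h^x(y)=f(x,y)q_\eta(y)$. For almost every $t<\tau$ and all $j,k$,
\[
\E\{c_{j,t}(x)\,(T_{\eta-t}h^x)(k)\}=0 .
\]
By Lemma \ref{lem:kernel}(iii), there is $h_t\in\ell^1$ such that $T_{\eta-t}h^x=h_t$ almost surely on $\{\eta>t\}$.

Fix a countable dense set of such levels. Since $P(\eta>t)>0$, these $h_t$ satisfy the flow relation, and that relation extends them to all $t<\tau$. Strong continuity gives $h^x=\lim_{t\uparrow\eta}h_t$ almost surely. This limit is $h_\eta$ when $\eta<\tau$, and it defines $h_\tau$ when $\tau$ is an atom. Hence $f=f_h$.
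\end{proof}

\subsection{Attainment of the semiparametric bound}
Every perturbation of $G$ generates a flow. The difficulty is the converse. A flow is signed, and $\|h_t\|_t$ may diverge as $t\uparrow\tau$, so the flow need not come from any perturbation of $G$. We show that it is a limit of linear combinations of such perturbations, under the following assumptions.
\begin{itemize}
\item[\textbf{(a.4)}] The predictor $x$ is bounded, and $\iota(t_1)<\infty$ at some interior level $t_1>\tau$.
\item[\textbf{(a.5)}] At least one of the following holds.
\begin{itemize}
\item[(i)] $P(\eta=\tau)>0$.
\item[(ii)] $q_\tau(k)$ is nonincreasing for large $k$.
\item[(iii)] For some $C$ and $A>0$, we have $P(\tau-\eta\le2\delta)\le CP(\tau-\eta\le\delta)$ for all $\delta>0$, and $q_\tau(k)\ge\exp(-k^A)$ for large $k$.
\end{itemize}
\end{itemize}

\begin{rem}
Assumption \textbf{(a.4)} implies \textbf{(a.3)}. By convexity of Fisher information, $\iota$ is finite at all interior levels whenever $G$ has finite mean.

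Condition (ii) holds in case \textbf{(P)} for every unimodal mixing density \citep{Holgate}. It holds in case \textbf{(B)} whenever the pmf $G$ is eventually nonincreasing. Indeed, $y\mapsto\pi b(k;y,\pi)$ is a pmf on $\{y\ge k\}$ that increases stochastically with $k$.

The lower bound in (iii) is automatic in case \textbf{(P)}, where $q_\tau(k)\ge c^{k+1}/k!$. The design condition in (iii) holds if $x$ has a density bounded above and below on a convex body. To see this, shrink a cap by one half about a point where $\eta=\tau$.
\end{rem}

Let $\cN$ be the closed linear span in $L_2(P)$ of the functions of $x$ and the ratios $\kappa_\eta(Y;u)/q_\eta(Y)$. Here $u$ ranges over $[0,\infty)$ in case \textbf{(P)} and over $\mathcal K$ in case \textbf{(B)}. For each such $u$, uniformly over compact sets of interior levels,
\begin{equation}\label{eq:dom}
\kappa_t(k;u)^2/q_t(k)\le C^{k+1}/k! .
\end{equation}
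In case \textbf{(P)} this follows from $q_t(k)\ge c^{k+1}/k!$. In case \textbf{(B)} only finitely many $k$ contribute. The ratios are therefore square integrable under \textbf{(a.4)}.

\begin{lem}\label{lem:dense}
Under \textbf{(a.1)}, \textbf{(a.2)}, \textbf{(a.4)} and \textbf{(a.5)}, $\cC^\perp=\cN$.
\end{lem}
\begin{proof}
Each family $\kappa_t(\cdot\,;u)$ is a flow, so $\cN\subset\cC^\perp$. For the converse, let $h$ be a flow with $\E f_h^2<\infty$, and put $N(t)=\|h_t\|_t^2$. By (\ref{eq:contract}), $N$ is nondecreasing. Also
\begin{equation}\label{eq:N}
\E N(\eta)=\E f_h^2,\qquad N(t)\le\E f_h^2/P(\eta\ge t).
\end{equation}
By Lemma \ref{lem:flow}, it suffices to prove that $f_h\in\cN$.

\emph{Step 1: closed flows.} Call a flow closed if $h_t=T_{\tau-t}h_\tau$ for some $h_\tau$ with $\|h_\tau\|_\tau<\infty$. The pmfs $\kappa_\tau(\cdot\,;u)$ span a dense subspace for $\|\cdot\|_\tau$. Indeed, suppose that $\phi\in L_2(q_\tau)$ and $\sum_y\phi(y)\kappa_\tau(y;u)=0$ for all $u$. Then $\phi=0$, by uniqueness of power series in case \textbf{(P)} and by triangularity in case \textbf{(B)}.

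By (\ref{eq:contract}), the map $h_\tau\mapsto f_h$ is a contraction into $L_2(P)$. Hence $f_h\in\cN$ for every closed flow. Under condition (i), (\ref{eq:N}) shows that our flow is closed.

Assume from now on that $P(\eta=\tau)=0$. It is enough to find closed flows that converge coordinatewise to $h$ and whose associated functions are bounded in $L_2(P)$. These functions then converge weakly to $f_h$, and $\cN$ is weakly closed.

\emph{Step 2: condition (ii).} There is $C$ such that $q_\tau(y)\le Cq_\tau(k)$ whenever $y\ge k$. By (\ref{eq:binom}), $q_{\tau-\delta}\le Ce^\delta q_\tau$. Applying $T_{\tau-t}$ gives $q_{t-\delta}\le Ce^\delta q_t$ for all $t\le\tau$. The shifted flow $h^\delta_t=h_{t-\delta}$ therefore satisfies
\[
\|h_t^\delta\|_t^2\le Ce^\delta N(t-\delta),\qquad t\le\tau .
\]
It is closed, and $\E f_{h^\delta}^2\le Ce^\delta\,\E f_h^2$. It converges coordinatewise to $h$ as $\delta\downarrow0$.

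\emph{Step 3: condition (iii).} Now $q_\tau$ may have arbitrarily deep valleys, and the comparison in Step 2 can fail. We tilt the flow instead of shifting it. Index the levels by $z=e^{t-\tau}$, writing $h[z]$, $q[z]$ and $N[z]$. By the flow relation and the binomial theorem, the series
\[
H(w)=\sum_kh[z](k)(1-w/z)^k,\qquad |w-z|<z,
\]
agree for different $z\in(0,1)$. They define one analytic function on $|w-1|<1$, and
\begin{equation}\label{eq:taylor}
h[z](k)=(-z)^kH^{(k)}(z)/k! .
\end{equation}
Put $h^*(k)=(-1)^kH^{(k)}(1)/k!$. For $1/2\le\theta<1$, the sequence $\theta^kh^*(k)$ is absolutely summable. Let $h^\theta$ be the flow that it generates from level $\tau$. The analytic function of this flow is $H\{1-\theta(1-w)\}$, so
\[
h^\theta[z](k)=(\theta z/z')^k\,h[z'](k),\qquad z'=1-\theta(1-z)>z .
\]
In particular, $h^\theta\to h$ coordinatewise as $\theta\uparrow1$.

A count of size $k$ survives thinning intact with probability $(z/z')^k$. Thus $q[z](k)\ge(z/z')^kq[z'](k)$, and
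\[
\sum_k\frac{h^\theta[z](k)^2}{q[z](k)}\le N[z']\le N[1-(1-z)/2].
\]
Let $\Delta=1-e^{\eta-\tau}$. It is comparable to $\tau-\eta$, so $P(\Delta\le2\delta)\le CP(\Delta\le\delta)$. Integrate this inequality over the level sets of the monotone function $N$ to obtain
\[
\E f_{h^\theta}^2\le\E N[1-\Delta/2]\le C\,\E N[1-\Delta]=C\,\E f_h^2 .
\]

It remains to show that $h^\theta$ is closed. Let $0<\delta<1/4$ and $\pi=(1-2\delta)/(1-\delta)$. Expanding $H^{(k)}$ about $1-\delta$ and using (\ref{eq:taylor}) gives
\[
|h^*(k)|\le(1-2\delta)^{-k}\sum_yb(k;y,\pi)\,\big|h[1-\delta](y)\big| .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:hstar}
h^*(k)^2\le(1-2\delta)^{-2k}\,N[1-\delta]\;q[1-2\delta](k).
\end{equation}
Take $\delta=k^{-A-1}$ with $k$ large. The first factor is then bounded. Iterating the doubling inequality gives $P(\Delta\le\delta)\ge c\delta^{A'}$ for some $A'$. By (\ref{eq:N}), the second factor grows at most polynomially in $k$.

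For the third factor, put $\pi_1=e^{\tau-t_1}<1$ and write
\[
q[1-2\delta](k)=\sum_yq_{t_1}(y)\,b\{k;y,\pi_1(1-2\delta)\}.
\]
For $y\le1/\delta$, the binomial probability is at most
\[
\Big(1+\frac{2\delta\pi_1}{1-\pi_1}\Big)^yb(k;y,\pi_1)\le Cb(k;y,\pi_1).
\]
For $y>1/\delta$, (\ref{eq:binom}) bounds it by $2^k\exp(-\pi_1k^{A+1}/4)$, which is at most $q_\tau(k)$ for large $k$. Hence $q[1-2\delta](k)\le Cq_\tau(k)$.

By (\ref{eq:hstar}), $h^*(k)^2/q_\tau(k)$ grows at most polynomially. Therefore $\sum_k\theta^{2k}h^*(k)^2/q_\tau(k)<\infty$, and $h^\theta$ is closed.
\end{proof}

We use efficiency in the sense of \citet[Theorem 25.20 and Lemma 25.23]{vdV98}. Suppose that the scores of a collection of submodels form a convex cone. The efficient influence function is the gradient of the parameter that lies in their closed linear span. An estimator that is asymptotically linear in this function is regular. Its normal limit law is a convolution factor of the limit law of every regular estimator. We can now state the main result.

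\begin{thm}\label{thm:efficient}
Assume \textbf{(a.1)}, \textbf{(a.2)}, \textbf{(a.4)} and \textbf{(a.5)}. In model \textbf{(P)} or \textbf{(B)}, with $G$ and the law of $x$ unknown, $\varphi$ is the efficient influence function for $\beta$. Thus $\wh\beta$ is regular, and the limit law of every regular estimator is the convolution of $N(0,V)$ with a probability distribution.
\end{thm}
\begin{proof}
We first check differentiability in $\beta$. Let $(Y_t)_{t\le t_1}$ be the successive thinnings of a count with law $q_{t_1}$. By (\ref{eq:gen}),
\[
\dot\ell_t(Y_t)=\E\{\dot\ell_{t_1}(Y_{t_1})\mid Y_t\}.
\]
These variables have uniformly integrable squares and are almost surely continuous at each fixed $t$. So $\iota$ is bounded and continuous on $(-\infty,t_1]$, and the information matrix for $\beta$ is continuous near $\beta_0$. The root density is continuously differentiable in $\beta$. These two facts imply differentiability in quadratic mean, with score $S$ \citep[Lemma 7.6]{vdV98}.

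Now take $v\in\R^p$, $\lambda\ge0$ and a bounded centered function $\phi(x)$. Take also a distribution $\bar G$ on finitely many admissible values of $u$, with mixtures $\bar q_t$. For small $s\ge0$, consider the submodel
\[
\beta_0+sv,\qquad (1+s\phi)\,dP_x,\qquad (1-s\lambda)G+s\lambda\bar G .
\]
With all pmfs evaluated at level $\eta+sx'v$,
\[
s^{-1}\big|\sqrt{q+s\lambda(\bar q-q)}-\sqrt q\,\big|\le\lambda(\bar q/\sqrt q+\sqrt q).
\]
The right side converges in $L_2$ as $s\downarrow0$, by (\ref{eq:dom}) and the preceding paragraph. The submodel is therefore differentiable in quadratic mean, with score
\[
v'S+\phi(x)+\lambda\{\bar q_\eta(Y)/q_\eta(Y)-1\}.
\]
These scores form a convex cone. Its closed linear span consists of the centered elements of $\operatorname{span}(S)+\cN$.

By Lemma \ref{lem:dense}, $\wt S$ is $S$ minus its projection on $\cN$. Hence $\varphi=\cI^{-1}\wt S$ lies in that span. Its inner product with the displayed score is $v$, so it is the efficient influence function. Theorem \ref{thm:normal} completes the proof.
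\end{proof}

\begin{rem}
Further submodels cannot raise the bound. Along any differentiable submodel with score $\sigma$ and slopes $\beta_0+sv$, the bounded kernel $K_{\beta_0+sv}$ has mean zero. Differentiation gives $\E(g\sigma)=\Gamma v$, so $\sigma-v'S\in\cC^\perp=\cN$.

Also, a law of type \textbf{(P)} with bounded predictors is of type \textbf{(B)} as well, and the theorem gives the same bound in both models. Under its assumptions, knowing that the counts are mixed Poisson does not help a regular estimator.
\end{rem}

\subsection{Comparison with ML and quasi-likelihood}
For a positive weight function $w$, put
\[
\bar x_w=\frac{\E\{w(\eta)x\}}{\E w(\eta)},\qquad \cI[w]=\E\{w(\eta)(x-\bar x_w)(x-\bar x_w)'\}.
\]
When the baseline is known up to an intercept, the information for the slopes is $\cI_{\rm ML}=\cI[\iota]$.

Thinning by $e^{-s}$ multiplies the $m$th factorial moment by $e^{-ms}$. A baseline with finite variance therefore has mean $\mu_t\propto e^t$ and variance $\mu_t(1+\gamma\mu_t)$ for a constant $\gamma$. Quasi-likelihood with this correct variance function has information $\cI_{\rm QL}=\cI[\nu]$, where $\nu(t)=\mu_t/(1+\gamma\mu_t)$. The Poisson, binomial and negative binomial baselines are called the \emph{Katz} baselines.

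\begin{thm}\label{thm:katz}
Assume \textbf{(a.1)}--\textbf{(a.3)}, so that $V=\cI^{-1}$.
\begin{enumerate}
\item[(i)] We have $\cI\preceq\cI_{\rm ML}$. If the baseline has finite variance, then also $\cI_{\rm QL}\preceq\cI$. At a Katz baseline the three matrices coincide.
\item[(ii)] Suppose that the baseline has finite variance and that $x$ is not almost surely a function of $\eta$. Then $\cI_{\rm QL}=\cI$ only at a Katz baseline.
\item[(iii)] Fix a baseline and a nonempty open interval of interior levels on which $\iota$ is finite. Consider the designs with $p=1$, $\beta_0=1$ and $x$ uniform on two points of this interval. If $\cI=\cI_{\rm ML}$ for all of them, then the baseline is Katz.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Since $Dq_t$ is a flow, $\dot\ell_\eta(Y)\perp\cC$. So $\wt S$ is also the projection of $S_{\rm ML}=(x-\bar x_\iota)\dot\ell_\eta(Y)$ on $\cC$. This proves $\cI\preceq\cI_{\rm ML}$, with equality exactly when the coordinates of $S_{\rm ML}$ lie in $\cC$.

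Under finite variance, put $e_t(y)=(y-\mu_t)/(1+\gamma\mu_t)$ and $S_{\rm QL}=(x-\bar x_\nu)e_\eta(Y)$. From $\sum_yyDq_t(y)=\mu_t$ we get $\nu\le\iota$ and
\[
\E(S_{\rm QL}S')=\E(S_{\rm QL}S_{\rm QL}')=\cI_{\rm QL}.
\]
For a flow with $\E f_h^2<\infty$, the sum $\sum_y(y-\mu_t)h_t(y)$ converges absolutely and is proportional to $e^t$. Hence $\E(S_{\rm QL}f_h)$ is a multiple of $\E\{(x-\bar x_\nu)\nu(\eta)\}=0$. By Lemma \ref{lem:flow}, the coordinates of $S_{\rm QL}$ lie in $\cC$. Consequently
\[
\cI-\cI_{\rm QL}=\E(\wt S-S_{\rm QL})(\wt S-S_{\rm QL})'\succeq0 .
\]
At a Katz baseline $\dot\ell_t=e_t$, so $\nu=\iota$.

(ii) Equality gives $\wt S=S_{\rm QL}$. Then $S-S_{\rm QL}$ is orthogonal to $\cC$ and has conditional mean zero given $x$. By Lemma \ref{lem:flow} it is a function of $(\eta,Y)$, and hence so is $x\{\dot\ell_\eta(Y)-e_\eta(Y)\}$.

Given $\eta$, the variables $x$ and $Y$ are independent. Hence $\dot\ell_t=e_t$ on $\mathcal K$ at some level $t$ where the conditional law of $x$ is nondegenerate. This makes $(y+1)q_t(y+1)/q_t(y)$ affine in $y$ on $\mathcal K$. Solving the recursion gives a Poisson, binomial or negative binomial law. The generating function of $q_t$ then determines the whole baseline.

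(iii) Take the design on $\{t,t'\}$. The numbers $t-\bar x_\iota$ and $t'-\bar x_\iota$ are proportional to $1/\iota(t)$ and $-1/\iota(t')$. Thus $S_{\rm ML}\perp f_h$ says that $\sum_y\dot\ell_t(y)h_t(y)/\iota(t)$ is the same at $t$ and $t'$.

Apply this to the flows $(1,0,0,\dots)$ and $e^t(-1,1,0,\dots)$. Let $\rho(t)=q_t(1)/q_t(0)$, so that $\dot\ell_t(0)=-\rho$ and $\dot\ell_t(1)-\dot\ell_t(0)=\rho'/\rho$. Dividing the two resulting constants shows that $e^t\rho'/\rho^2$ equals a constant $a$ on the interval. Therefore $1/\rho=ae^{-t}+\gamma$ for some $\gamma$.

The function $L(z)=q_{\log z}(0)$ is analytic, and $q_{\log z}(k)=(-z)^kL^{(k)}(z)/k!$. In particular $\rho=-zL'/L$. We obtain
\[
(a+\gamma z)L'(z)+L(z)=0,
\]
first on an interval and then, by analyticity, at all interior levels. Since $L>0>L'$, we have $a\ge0$. Since $L(0+)=1$, we have $a\neq0$. Hence $L(z)=(1+\gamma z/a)^{-1/\gamma}$, read as $e^{-z/a}$ when $\gamma=0$.

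This is the negative binomial baseline for $\gamma>0$ and the Poisson baseline for $\gamma=0$. For $\gamma<0$, nonnegativity of all $q_t(k)$ forces $-1/\gamma$ to be an integer, and the baseline is binomial.
\end{proof}

The designs in (iii) satisfy \textbf{(a.4)} and \textbf{(a.5)}. By Theorem \ref{thm:efficient}, the loss at a non-Katz baseline is therefore shared by all regular estimators.

\section{Conclusion}
Thinning supplies the residuals that MD estimation for counts was missing. With them, one estimator is robust and asymptotically normal for every baseline, and it is efficient under \textbf{(a.4)} and \textbf{(a.5)}. It loses nothing to ML at the Poisson, binomial and negative binomial laws.

We do not know whether \textbf{(a.5)} can be removed. For unbounded predictors, we have proved that the variance is optimal only at the Katz baselines. Models in which predictors change the shape of the count law other than by thinning are not covered; the GP regression with a dispersion link is one example. These are natural subjects for further work.

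\begin{thebibliography}{99}
\bibitem[Aeberhard et~al.(2014)]{ACH} Aeberhard, W.~H., Cantoni, E. and Heritier, S. (2014). Robust inference in the negative binomial regression model with an application to falls data. \emph{Biometrics} 70, 920--931.
\bibitem[Aitkin(1996)]{Aitkin} Aitkin, M. (1996). A general maximum likelihood analysis of overdispersion in generalized linear models. \emph{Stat. Comput.} 6, 251--262.
\bibitem[Baraud and Chen(2020)]{BC} Baraud, Y. and Chen, J. (2020). Robust estimation of a regression function in exponential families. arXiv:2011.01657.
\bibitem[Bickel(1982)]{Bickel} Bickel, P.~J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10, 647--671.
\bibitem[Cantoni and Ronchetti(2001)]{CR} Cantoni, E. and Ronchetti, E. (2001). Robust inference for generalized linear models. \emph{J. Amer. Statist. Assoc.} 96, 1022--1030.
\bibitem[Carrasco and Florens(2000)]{CF} Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory} 16, 797--834.
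\bibitem[Gourieroux et~al.(1984)]{GMT} Gourieroux, C., Monfort, A. and Trognon, A. (1984). Pseudo maximum likelihood methods: applications to Poisson models. \emph{Econometrica} 52, 701--720.
\bibitem[Gurmu et~al.(1999)]{GRS} Gurmu, S., Rilstone, P. and Stern, S. (1999). Semiparametric estimation of count regression models. \emph{J. Econometrics} 88, 123--150.
\bibitem[Holgate(1970)]{Holgate} Holgate, P. (1970). The modality of some compound Poisson distributions. \emph{Biometrika} 57, 666--667.
\bibitem[Honor\'e and Powell(1994)]{HP} Honor\'e, B.~E. and Powell, J.~L. (1994). Pairwise difference estimators of censored and truncated regression models. \emph{J. Econometrics} 64, 241--278.
\bibitem[Kim(2016)]{Kim} Kim, J. (2016). Robust and efficient estimation for count data using $L_2$ optimization. arXiv:1606.04182, revised version.
\bibitem[Koul(2002)]{Koul} Koul, H.~L. (2002). \emph{Weighted Empirical Processes in Dynamic Nonlinear Models}, 2nd ed. Springer.
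\bibitem[Li and Tibshirani(2013)]{LT} Li, J. and Tibshirani, R. (2013). Finding consistent patterns: a nonparametric approach for identifying differential expression in RNA-Seq data. \emph{Stat. Methods Med. Res.} 22, 519--536.
\bibitem[Newey(1988)]{Newey} Newey, W.~K. (1988). Adaptive estimation of regression models via moment restrictions. \emph{J. Econometrics} 38, 301--339.
\bibitem[Puig and Valero(2007)]{PV} Puig, P. and Valero, J. (2007). Characterization of count data distributions involving additivity and binomial subsampling. \emph{Bernoulli} 13, 544--555.
\bibitem[Sievers(1983)]{Sievers} Sievers, G.~L. (1983). A weighted dispersion function for estimation in linear models. \emph{Comm. Statist. Theory Methods} 12, 1161--1179.
\bibitem[Steutel and van Harn(1979)]{SvH} Steutel, F.~W. and van Harn, K. (1979). Discrete analogues of self-decomposability and stability. \emph{Ann. Probab.} 7, 893--899.
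\bibitem[Stone(1975)]{Stone} Stone, C.~J. (1975). Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.} 3, 267--284.
\bibitem[Tsiatis(1990)]{Tsiatis} Tsiatis, A.~A. (1990). Estimating regression parameters using linear rank tests for censored data. \emph{Ann. Statist.} 18, 354--372.
\bibitem[Valdora and Yohai(2026)]{VY} Valdora, M. and Yohai, V. (2026). Robust estimation in generalized linear models based on the normal quantiles of the probability integral transformation. arXiv:2608.29385.
\bibitem[van der Vaart(1996)]{vdV96} van der Vaart, A.~W. (1996). Efficient maximum likelihood estimation in semiparametric mixture models. \emph{Ann. Statist.} 24, 862--878.
\bibitem[van der Vaart(1998)]{vdV98} van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{thebibliography}

\end{document}
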